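\documentclass[10pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\title[Policy collapse and generic global convergence]{Policy collapse and generic global convergence\\ of softmax policy gradient in the mean-field regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

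\begin{document}

\begin{abstract}
We consider entropy-regularized softmax policy gradient on continuous state and action spaces, with logits given by a single hidden layer network in the mean-field scaling. Agazzi and Lu showed that, for universal features, this dynamics is globally optimal provided that it converges. We study what happens without that hypothesis. Universality is then not enough: in an explicit contextual bandit, every network started with zero output weights, of any width, earns an arbitrarily small fraction of the optimal value forever. Analyticity prevents this collapse. For entire features and data satisfying a quantitative approximation condition, the value converges to the global optimum from a Baire generic initial distribution. Moreover, after relocating an arbitrarily small fraction of the initial mass, the policy approaches the optimal one uniformly and at a polynomial rate. Both layers are trained, without noise or weight decay, at any positive strength of entropy regularization.
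\end{abstract}

\maketitle

\section{Introduction}

Policy gradient methods with neural network policies are behind much of the progress of reinforcement learning on large and continuous problems. They are usually run with an entropy bonus, whose purpose is to stop the policy from abandoning actions too early. For tabular softmax policies the bonus provably does this: the action probabilities stay bounded below and the value converges to its maximum \cite{mei20}. A network, however, ties together the logits of different states and actions, and its features move during training.

The mean-field description of wide networks \cite{MMN,CB} gives access to this nonlinear regime. Agazzi and Lu \cite{AL} brought it to policy gradient and proved that \emph{if} the distribution of the parameters converges, then the limiting policy is optimal. Their objective is not concave, and they use universal approximation in place of the convexity available in supervised learning. They single out quantitative convergence as the main open question.

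The convergence hypothesis hides two difficulties. The first is shared with supervised learning: the neurons may move away from the features that are needed to make progress. The second comes from the softmax. The gradient is weighted by the current policy, so it is small on actions that have been abandoned. The value can therefore level off below its maximum while the logits of good actions tend to $-\infty$. We call this \emph{policy collapse}. A collapsing trajectory has no limit in parameter space, so a conditional theorem says nothing about it.

\subsubsection*{Contributions.} We study the dynamics of \cite{AL}, unmodified, and make no assumption on its trajectory.
\begin{itemize}
\item We show that policy collapse occurs under the assumptions of \cite{AL} on the problem and the features (Theorem~\ref{t:collapse}). The value stays far below the optimum for every initialization with zero output weights, at every width and for all small regularization strengths, although the network can represent nearly optimal policies.
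\item For entire features and data satisfying a quantitative approximation condition, we prove that an arbitrarily small change of the initial distribution makes the policy approach the optimum uniformly, at a polynomial rate (Theorem~\ref{t:rate}). It follows that generic initial distributions are globally optimal, and so are the wide finite networks sampled from them (Theorem~\ref{t:generic}).
\end{itemize}
Genericity is meant in the sense of Baire. We make no claim of optimality for one prescribed law, such as a Gaussian.

\subsubsection*{Related works.} The closest work is \cite{AL}, which builds on the separation argument of Chizat and Bach \cite{CB}. We also use their observation that the flow preserves separation. Extensions of \cite{CB} to other architectures \cite{Woj,PPP} retain a convergence hypothesis. For the square loss, polynomial rates near a smooth target are proved in \cite{CCCF}.

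For policy gradient, global convergence is known in the tabular case \cite{AKLM,mei20}, and there are guarantees for networks in the lazy regime \cite{WCYW}. Kerimkulov, Leahy, \v{S}i\v{s}ka and Szpruch \cite{KLSS} obtain exponential convergence in the mean-field regime after adding a sufficiently strong entropic penalty on the parameters, which changes both the dynamics and its optimum. Chen, \v{S}i\v{s}ka and Szpruch \cite{CSS} treat continuous spaces with finitely many fixed features that represent every $Q$-function. They exclude collapse by showing that the entropy is coercive in the parameters. This is false for a universal class, which contains bounded logits of arbitrarily large network norm. Our approximation condition is of the same kind as theirs and as the closure condition of \cite{BR}. Failure of \emph{unregularized} softmax policy gradient with linear features is studied in \cite{mei23}. Our example is driven by a growth of weights similar to the one in separable classification \cite{Soudry}.

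The positive results use two classical tools. One is the minimax inequality of Ky Fan \cite{Fan}, which we apply in the manner of equilibrium existence proofs for games with a continuum of players \cite{MC}. The other is the Remez inequality of Brudnyi and Ganzburg \cite{BG}.

\section{Markov Decision Processes and policy gradients}\label{s:setting}

The state space $\cS$ and the action space $\cA$ are compact subsets of Euclidean spaces, of positive Lebesgue measure. We write $x=(s,a)\in X=\cS\times\cA\subset\R^n$. The initial law $\rho_0$ is absolutely continuous, the reward $r$ is continuous, $\gamma\in[0,1)$ is the discount factor and $\tau>0$ the regularization strength. Transitions have the form
\[
P(x,ds')=p(x,s')\,\rho_0(ds'),\qquad p\text{ bounded and measurable}.
\]
Policies are densities with respect to the normalized Lebesgue measure $\bar\pi$ on $\cA$. A logit function $f\in C(X)$ defines the softmax policy $\pi=\pi_f=e^f/\int e^f d\bar\pi$. For a function $h$ on $X$ we set
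\[
\E_\pi h(s)=\int h(s,a)\pi(s,a)\bar\pi(da),\qquad h^c=h-\E_\pi h,\qquad \osc h=\sup_{s,a,a'}|h(s,a)-h(s,a')|.
\]
The value function, the $Q$-function and the advantage of $\pi$ are determined by
\[
V=\E_\pi[Q-\tau\log\pi],\qquad Q=r+\gamma PV,\qquad A=Q-\tau\log\pi-V=(Q-\tau f)^c .
\]
Let $P_\pi$ be the state-to-state kernel, $\rho_\pi=\sum_{k\ge0}\gamma^k\rho_0P_\pi^k$, and $\mu(dx)=\rho_\pi(ds)\pi(s,a)\bar\pi(da)$. The measure $\mu$ has mass $(1-\gamma)^{-1}$, and $\rho_0\le\rho_\pi\le C\rho_0$. The objective and its derivative are
\[
J(f)=\int V\,d\rho_0=\int(r-\tau\log\pi)\,d\mu,\qquad J'(f)=G:=A\mu .
\]
The signed measure $G$ annihilates functions of $s$ alone. We write $\|G\|$ for its total variation norm.

The optimal value $V^*$ is the fixed point of the soft Bellman operator $\mathcal TV=\tau\log\int e^{(r+\gamma PV)/\tau}d\bar\pi$, a $\gamma$-contraction in the supremum norm. The optimal policy is $\pi^*=e^{(Q^*-V^*)/\tau}$, where $Q^*=r+\gamma PV^*$; see \cite[Theorem 2.1]{KLSS}. Put $\cE^*=\int V^*d\rho_0$. Substituting $r=\tau\log\pi^*+V^*-\gamma PV^*$ in $J$ gives
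\begin{equation}\label{e:gap}
\cE^*-J(f)=\tau\int\KL\big(\pi(s,\cdot)\,|\,\pi^*(s,\cdot)\big)\,\rho_\pi(ds).
\end{equation}

\subsubsection*{Softmax policies in the mean-field regime}
A neuron is a point $\omega=(\alpha,w)\in\Omega=\R\times\Theta$, where $\Theta$ is a Euclidean space or a compact Riemannian manifold without boundary. The feature map $\phi:\Theta\to C(X)$ is $C^2$ and is bounded together with its first two derivatives. A probability measure $\nu$ on $\Omega$ defines
\[
f_\nu=\int\alpha\,\phi(w)\,\nu(d\omega),\qquad \cE(\nu)=J(f_\nu).
\]
The policy gradient dynamics of \cite{AL} is the Wasserstein gradient ascent of $\cE$. It transports $\nu_0$ to $\nu_t$ by the flow $\Phi_t$ of
\begin{equation}\label{e:flow}
\dot\alpha=g_t(w),\qquad\dot w=\alpha\nabla g_t(w),\qquad g_t(w)=\ip{G_t}{\phi(w)},\qquad G_t=J'(f_{\nu_t}).
\end{equation}
When $\nu_0$ is an empirical measure this is gradient ascent on a finite network, with time rescaled by the width. We abbreviate $f_t=f_{\nu_t}$ and $\pi_t=\pi_{f_t}$.

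We fix $r_0>0$ and take $\nu_0$ in $\cP(\cQ)$, the probability measures on $\cQ=[-r_0,r_0]\times\Theta$. There is then a constant $J_-$ with $\cE(\nu_0)\ge J_-$ for all such $\nu_0$. By Lemma~\ref{l:flow}, equation \eqref{e:flow} has a unique global solution, and
\begin{equation}\label{e:energy}
\frac d{dt}\cE(\nu_t)=D(t):=\int|\dot\Phi_t|^2d\nu_0,\qquad \int_0^\infty D\,dt\le\Delta:=\cE^*-J_- .
\end{equation}

\section{Simplified setting: a contextual bandit problem}\label{s:bandit}

In this section $\cS=[0,1]$, $\rho_0$ is uniform and $p\equiv1$, so that actions do not influence future states. Then
\[
\ip Gh=\frac1{1-\gamma}\int_0^1\Cov_{\pi(s,\cdot)}(h,\,r-\tau f)\,ds .
\]

\subsection{Collapse of softmax policy gradient}

\begin{theorem}\label{t:collapse}
For each $\delta\in(0,1/4)$ there are a compact set $\cA\subset\R$, a continuous reward with values in $[0,1]$, a smooth feature map $\phi:\R\to C(X)$ supported in $[-1,3]$, and $\tau_0>0$, such that the following holds for all $\tau\in(0,\tau_0]$.
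\begin{enumerate}
\item[a)] The features span a dense subspace of $L^2(X)$. The supremum of $\cE$ over finite networks is $\cE^*$, and $(1-\gamma)\cE^*\ge1-\delta$.
\item[b)] For every $\nu_0\in\cP(\{0\}\times\R)$ and every $t\ge0$, we have $(1-\gamma)\cE(\nu_t)\le2\delta$.
\item[c)] If moreover $\nu_0$ charges $\{0\}\times(-1,1)$, then at every state $s>0$ the probability of choosing an action of maximal reward tends to zero.
\end{enumerate}
\end{theorem}

On $\Theta=[-1,3]$ the features are smooth and flat at the endpoints. They therefore meet the Sard and Neumann conditions of \cite[Assumption 2]{AL}. Any $\nu_0$ with support $\{0\}\times\Theta$ meets the support condition of \cite{AL}. Thus the convergence hypothesis of that paper cannot be dropped, and no perturbation of the hidden weights makes up for it.

\begin{proof}
Let $\cA$ be the union of three disjoint closed intervals $\cA_0,\cA_1,\cA_2$, of lengths $1,1,\delta/10$, on which the reward equals $0,\delta,1$ respectively. Define
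\[
\varphi(w)(s,a)=-\frac s2\Big[(3+\sin ws)\one_{\cA_0}(a)+(5+\cos ws)\one_{\cA_2}(a)\Big].
\]
Let $\mathcal N\subset C(X)$ be the space of functions whose averages over the three intervals agree at each $s$, and let $(e_j)_{j\ge0}$ be dense in its unit ball. With $\beta(w)=e^{-1/(1-w^2)}\one_{|w|<1}$, put
\[
\phi(w)=\beta(w)\varphi(w)+\beta(w-2)\sum_{j\ge0}\frac{(w-2)^j}{j!}e_j .
\]

\emph{Approximation.} Differentiating at $w=2$ and $w=0$, we see that the closed span of the features in $C(X)$ contains $\mathcal N$, the functions $s^{j+1}\one_{\cA_0}$ for odd $j$, and the functions $s^{j+1}\one_{\cA_2}$ for even $j\ge2$. By the M\"untz theorem it contains $F\one_{\cA_0}$ and $F\one_{\cA_2}$ for every continuous $F(s)$ with $F(0)=0$. Hence it contains every continuous function vanishing at $s=0$, and it is dense in $L^2(X)$. In particular it contains the functions $\min(1,js)\,r/\tau$, whose values under $J$ tend to $\cE^*$ as $j\to\infty$. Finally $(1-\gamma)\cE^*\ge1+\tau\log\bar\pi(\cA_2)$, which gives a) for small $\tau$.

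\emph{Statics.} For $m\ge0$ let $\cC_m$ be the set of continuous functions
\[
f=-F_0(s)\one_{\cA_0}-F_2(s)\one_{\cA_2}\qquad\text{with}\qquad ms\le F_0(s)\le2ms\le F_2(s)\le3ms .
\]
The cone $\cC=\bigcup_m\cC_m$ is closed, and $\varphi(w)\in\cC_1$. Let $f\in\cC_m$ and let $p_i$ be the probability of $\cA_i$ under $\pi_f(s,\cdot)$. Then
\[
p_1\ge\tfrac13,\qquad p_0=p_1e^{-F_0},\qquad p_2\le\tfrac\delta{10}\,p_0 .
\]
The expected reward is at most $2\delta$, and so $(1-\gamma)J\le2\delta$ on $\cC$. Writing a covariance as a sum over pairs of intervals gives
\[
\Cov(\varphi(w),r)\ge s\,(\delta p_0p_1-3p_1p_2-2p_0p_2)\ge\tfrac\delta2\,s\,p_0p_1\ge\tfrac\delta{18}\,s\,e^{-2ms}.
\]
Since $\varphi(w)$ and $f$ are nonpositive, $\Cov(\varphi(w),f)\le\E_\pi[\varphi(w)f]\le18\,ms^2e^{-ms}$. Moreover
\[
\int_0^1se^{-2ms}ds\ge\frac{e^{-2}}{2(1+m)^2},\qquad\int_0^1ms^2e^{-ms}ds\le\frac8{(1+m)^2}.
\]
For $h=\varphi(w)$ or $h=\varphi'(w)$ we also have $|\Cov(h,r-\tau f)|\le6se^{-ms}(1+3\tau ms)$. Therefore, if $\tau_0$ is small, the function $\tilde g(w)=\ip G{\varphi(w)}$ satisfies
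\begin{equation}\label{e:positive}
\frac c{(1+m)^2}\le\tilde g(w)\le\frac C{(1+m)^2},\qquad|\tilde g'(w)|\le\frac C{(1+m)^2},
\end{equation}
with $c,C>0$ independent of $m$, $f$ and $w$. At each state, the density of $G$ is constant on each $\cA_i$ and has integral zero. So $G$ annihilates $\mathcal N$, and $g=\beta\tilde g\ge0$.

\emph{Dynamics.} Let $\Omega_+=\big([0,\infty)\times(-1,1)\big)\cup\big(\{0\}\times\R\big)$. If $\nu$ is concentrated on $\Omega_+$, then $f_\nu\in\cC_m$ with $m=\int\alpha\beta(w)\,d\nu$. Conversely, the vector field generated by a curve in $\cC$ vanishes for $|w|\ge1$ and has $\dot\alpha\ge0$, so it preserves $\Omega_+$. The Picard iterates in the proof of Lemma~\ref{l:flow} therefore take values in the closed set $\cC$, and so does $f_t$. This proves b).

For c), note that $\dot w=\alpha(\beta'\tilde g+\beta\tilde g')$ and that $|\beta'|/\beta\to\infty$ as $|w|\to1$. By \eqref{e:positive}, every interval $[-b,b]$ with $b<1$ close enough to $1$ is forward invariant. Choose one with positive mass. Put $m_t=\int\alpha\beta\,d\nu_t$ and $U(t)=\int_0^t(1+m_u)^{-2}du$. All neurons have $\alpha\le CU$, and those in $[-b,b]$ have $\alpha\beta\ge c'U$. Hence $m_t$ is comparable to $U(t)$. If $U$ were bounded then $\dot U$ would be bounded below, a contradiction. So $m_t\to\infty$, and $p_2\le e^{-2m_ts}\to0$.
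\end{proof}

Near $s=0$ the features barely distinguish the three intervals. Suppressing the worst action there requires ever larger weights, and these suppress the best action at all other states. The entropy bonus acts only in a layer of width $1/m_t$ around $s=0$, where the gain in reward outweighs it.

\section{Results in the general setting}

We return to the Markov Decision Processes of Section~\ref{s:setting}.

\subsection{Assumptions}
Given a function $H:(0,\infty)\to(0,\infty)$, let $\cH$ be the set of real functions on $X$ that extend to entire functions $h$ on $\mathbb C^n$ with $\sup_{|z|_\infty\le R}|h(z)|\le H(R)$ for all $R$. This set is convex and symmetric, and it is closed in $C(X)$ by Montel's theorem.

\begin{assumption}\label{a:main}\leavevmode
\begin{enumerate}
\item[a)] \emph{Analyticity:} for some $H$, the functions $r$, $p(\cdot,s')$, $\phi(w)$ and $\partial_e\phi(w)$ belong to $\cH$, for all $s'$, all $w$ and all unit tangent vectors $e$.
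\item[b)] \emph{Quantitative approximation:} there are a compact set $\Theta_0\subset\Theta$, $\theta\in(0,1]$ and $C$ such that
\[
|\ip\zeta h|\le C\max_{w\in\Theta_0}|\ip\zeta{\phi(w)}|^\theta
\]
for every signed measure $\zeta$ on $X$ with $\|\zeta\|\le1$ and every $h\in\{r\}\cup\{p(\cdot,s'):s'\in\cS\}$.
\end{enumerate}
\end{assumption}

Condition b) holds with $\theta=1/(1+\ell)$ if, for every $\delta\in(0,1)$, each such $h$ is uniformly within $\delta$ of some $\int_{\Theta_0}\phi\,d\xi$ with $\|\xi\|\le C\delta^{-\ell}$. Exact representation with bounded norms gives $\theta=1$. Section~\ref{s:examples} verifies both conditions for erf, GELU and sine networks.

Following \cite{CB,AL}, a closed set $\Sigma\subset\cQ$ is \emph{separating} if it meets every continuous path from $\{-r_0\}\times\Theta$ to $\{r_0\}\times\Theta$. Examples are $\cQ$ itself and the set $\{0\}\times\Theta$ of neurons with zero output weight.

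\subsection{Quantitative convergence}

\begin{theorem}\label{t:rate}
Let Assumption~\ref{a:main} hold and let $\Sigma$ be separating. For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. For every compactly supported $\bar\nu\in\cP(\Sigma)$ and every finite $T\ge1$, there is $\kappa\in\cP(\Sigma)$ such that the solution started at $\nu_0=(1-\varepsilon)\bar\nu+\varepsilon\kappa$ satisfies
\[
\cE^*-\cE(\nu_t)\le C_\varepsilon\,t^{-\theta/17},\qquad\sup_X\Big|\log\frac{\pi_t}{\pi^*}\Big|\le C_\varepsilon\,t^{-\theta/34}\qquad\text{for }1\le t\le T.
\]
If $\Theta$ is compact, a single $\kappa$ gives these bounds for all $t\ge1$.
\end{theorem}

For $\Sigma=\{0\}\times\Theta$ the perturbation does not change the initial policy, which is uniform.

The proof, given in Appendix~\ref{app:opt}, addresses the two difficulties separately. For the first, call $\int_0^T|\dot\Phi_t(\omega)|^2dt$ the \emph{action} of a starting point $\omega$. By \eqref{e:energy} its average is at most $\Delta$. We choose $\kappa$ to be concentrated on the points of largest action for the flow that $\kappa$ itself induces. Then every neuron, including those that carry no mass, has action at most $\Delta/\varepsilon$. By separation some neuron is present at each feature at each time. It follows that $g_t$ cannot be large unless it changes quickly (Lemma~\ref{l:probe}).

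A small $g_t$ is still compatible with collapse. Also, large output weights could make $g_t$ change quickly at little cost in value. Analyticity resolves both points, because an entire function that is small where the policy has mass is nearly as small everywhere (Lemma~\ref{l:spread}). Applied to $\dot f_t$, this shows that $J$ is concave along the flow up to an error of arbitrarily high order in $\|G_t\|$. That is enough to control the output weights and to force $\|G_t\|$ to be polynomially small at some time. Applied to the advantage, the same lemma turns a small gradient into a small Bellman error at every state.

\subsection{Generic optimality and the many-particle limit}
Call $\nu_0$ \emph{good} if $\cE(\nu_t)\to\cE^*$. By \eqref{e:gap} this implies $\int\KL(\pi_t\,|\,\pi^*)\,d\rho_0\to0$.

\begin{theorem}\label{t:generic}
Let Assumption~\ref{a:main} hold and let $\Sigma$ be separating.
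\begin{enumerate}
\item[a)] The good measures form a dense $G_\delta$ subset of $\cP(\Sigma)$ in the weak topology.
\item[b)] Let $\nu_{\rm ref}$ be any probability measure with support $\Sigma$. The densities $h$ for which $h\,\nu_{\rm ref}$ is good form a dense $G_\delta$ subset of the probability densities in $L^1(\nu_{\rm ref})$.
\item[c)] If $\nu_0$ is good and $\nu_0^{(N)}$ is the empirical measure of $N$ independent samples from it, then almost surely $\cE(\nu^{(N)}_{t_N})\to\cE^*$ for every sequence $t_N\to\infty$.
\end{enumerate}
\end{theorem}

In particular, no open set of initial distributions leads to a suboptimal value, whether by convergence, oscillation or escape to infinity. In Theorem~\ref{t:collapse}, by contrast, no measure on $\{0\}\times\Theta$ is good.

\section{Examples}\label{s:examples}

\begin{proposition}\label{p:examples}
Let $\sigma$ be entire and real on $\R$, with $\inf_{k\ge0}\big(|\sigma^{(k)}(0)|+|\sigma^{(k+1)}(0)|\big)>0$. Let
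\[
\phi(w)(x)=\sigma\big(W(w)\cdot(x,1)\big),
\]
where $W:\Theta\to\R^{n+1}$ is $C^2$ and bounded with its first two derivatives, and $W(\Theta_0)$ has nonempty interior for some compact $\Theta_0$. Suppose that $r$ and all $p(\cdot,s')$ have entire extensions bounded by $C\exp(C|z|^\varrho)$, for fixed $C$ and $\varrho\ge1$. Then Assumption~\ref{a:main} holds with $\theta=1/(16\varrho)$.
\end{proposition}

The Taylor series of erf, GELU and sine satisfy the condition on $\sigma$. For $W$ one can take the coordinatewise $\tanh$ on $\Theta=\R^{n+1}$, or the projection of the unit sphere $\Theta\subset\R^{n+2}$ onto its first $n+1$ coordinates.

As for the data, let $\cS$ be a unit cube, $\rho_0$ uniform and $r$ any polynomial. Let the next state be $F(s,a)+\xi$ modulo $1$, where $F$ is a polynomial map and $\xi$ is Gaussian with density $\mathsf n$. Then $p(z,s')=\sum_k\mathsf n(s'+k-F(z))$, summed over the integer lattice, is entire in $z$ and bounded by $C\exp(C|F(z)|^2)$. Theorems~\ref{t:rate} and~\ref{t:generic} thus apply to all these nonlinear control problems, for every $\gamma<1$ and $\tau>0$.

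\section{Conclusions and future work}

Universal approximation can replace convexity in the analysis of limits of mean-field policy gradient, but not in the analysis of its trajectories, which may collapse. Analyticity and quantitative approximation give global optimality for generic initializations, and polynomial rates after an arbitrarily small perturbation.

Several questions remain. The measure $\kappa$ depends on the Markov Decision Process and is not constructed explicitly, so the behavior of a prescribed initialization is not settled here. Our constant $C_\varepsilon$ is exponential in $\varepsilon^{-2}$, and we have not optimized the exponents. Finally, the proof does not cover tanh or ReLU features. It would be interesting to know whether Assumption~\ref{a:main}~b) alone excludes collapse generically.

\appendix

\section{Regularity of the softmax policy gradient dynamics}

This appendix does not use Assumption~\ref{a:main}. Constants depend only on the decision process, $\tau$, $\phi$ and $r_0$.

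\begin{lemma}\label{l:mdp}
The functional $J$ is smooth on $C(X)$, and $J'=G$ is Lipschitz on bounded sets. Suppose $J(f)\ge J_-$, and let a dot denote the derivative at $f$ in a direction $u\in C(X)$. Then
\begin{gather}
\int\E_\pi[\log\pi]\,d\rho_\pi+\int|V|\,d\rho_0+\|G\|\le C,\label{e:apriori}\\
\|\dot G\|\le C\osc u,\qquad\ip{\dot G}u\le C_1\|G\|(\osc u)^2-\tau\int(u^c)^2d\mu,\label{e:hess}\\
\cE^*-J(f)\le C(\osc A)^2 .\label{e:bellman}
\end{gather}
\end{lemma}

\begin{proof}
By their Neumann series, $V$, $Q$ and $d\rho_\pi/d\rho_0$ are smooth functions of $f$ in the supremum norm, with derivatives bounded on bounded sets. We have $\dot\pi=\pi u^c$, $\dot Q=\gamma P\dot V$ and $\dot V=\E_\pi[u^cA]+\E_\pi\dot Q$. Hence
\begin{equation}\label{e:Vdot}
\dot V=\sum_{k\ge0}\gamma^kP_\pi^k\,\E_\pi[u^cA].
\end{equation}
Integrating against $\rho_0$ gives $\dot J=\ip Gu$.

The first term of \eqref{e:apriori} equals $(\int r\,d\mu-J)/\tau$. The second is bounded because $V\le\|r\|_\infty/(1-\gamma)$ and $\int Vd\rho_0\ge J_-$. As $p$ is bounded, so is $Q$. The bound on $\|G\|=\int|(Q-\tau\log\pi)^c|\,d\mu$ then follows from $\E_\pi|\log\pi|\le\E_\pi[\log\pi]+1$.

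Put $y=\osc u$, so that $|u^c|\le y$. By \eqref{e:Vdot}, $\int|\dot V|d\rho_0\le y\|G\|$, and hence $|\dot Q|\le Cy\|G\|$. Differentiating $\rho_\pi=\rho_0+\gamma\mu P$ gives $\dot\rho_\pi=\sum_k\gamma^{k+1}(u^c\mu)PP_\pi^k$, whose density with respect to $\rho_0$ is bounded by $Cy$. Thus $\dot\mu=\chi\mu$ with $|\chi|\le Cy$, and
\[
\dot G=(\chi A+\dot Q-\dot V-\tau u^c)\,\mu .
\]
This gives the first bound of \eqref{e:hess}. Like $G$, the measure $\dot G$ annihilates functions of $s$, so $\ip{\dot G}u=\ip{\dot G}{u^c}$. The second bound follows because $\int\dot Vu^cd\mu=0$.

Finally, $\mathcal TV-V=\tau\log\E_\pi e^{A/\tau}$ and $\E_\pi A=0$. By Jensen's inequality and Hoeffding's lemma this lies between $0$ and $(\osc A)^2/(8\tau)$. Since $\mathcal T$ is a contraction, \eqref{e:bellman} follows.
\end{proof}

\begin{lemma}\label{l:flow}
For each $\nu_0\in\cP(\cQ)$, equation \eqref{e:flow} has a unique global solution, and \eqref{e:energy} holds. Each $\Phi_t$ is a homeomorphism of $\Omega$, and all trajectories satisfy $|\dot\alpha|\le C$ and $|\dot w|\le C|\alpha|$. For finite $T$, the function $f_t$ and the restrictions of $\Phi_t$ and $|\dot\Phi_t|$ to $\cQ$ depend continuously on $\nu_0$, from the weak topology to the uniform one, uniformly in $t\le T$.
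\end{lemma}

\begin{proof}
A continuous curve $f$ in a ball of $C(X)$ defines a vector field by \eqref{e:flow} with $G_t=J'(f_t)$. On each slab $\{|\alpha|\le R\}$ this field is bounded and is Lipschitz in $\omega$ and in $f_t$. Its first component is bounded on all of $\Omega$. So it generates a flow of homeomorphisms $\Phi^f_t$. Let $(\Gamma_\nu f)_t$ be the logit function of the image of $\nu$ under $\Phi^f_t$. For $\nu,\tilde\nu$ in a fixed slab and on a bounded time interval, Gr\"onwall's inequality gives
\[
\|(\Gamma_\nu f)_t-(\Gamma_{\tilde\nu}\tilde f)_t\|_\infty\le C'\|\nu-\tilde\nu\|_{BL}+C'\int_0^t\|f_u-\tilde f_u\|_\infty\,du .
\]
Here $\|\cdot\|_{BL}$ is the bounded Lipschitz norm, and $C'$ depends on the ball, the slab and the interval. Picard iteration from a constant curve yields a unique local solution, and the chain rule gives \eqref{e:energy}. Thus $J(f_t)\ge J_-$, and \eqref{e:apriori} gives the velocity bounds. In particular $\|f_t\|_\infty\le C(1+t)$, so the iteration can be continued for all time. Continuity in $\nu_0$ follows from the displayed estimate and Gr\"onwall's inequality.
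\end{proof}

\section{Propagation of smallness}

\begin{lemma}\label{l:remez}
Given $N\in\mathbb N$, $L,K\ge1$ and $\lambda>0$, there is $R$ with the following property. For every entire $U$ on $\mathbb C^N$, every $E\subset[-L,L]^N$ of Lebesgue measure at least $\lambda$ and every $\delta>0$,
\[
\sup_{|z|_\infty\le L}|U|\le\delta^{-1}\sup_E|U|+4\delta^K\sup_{|z|_\infty\le R}|U| .
\]
\end{lemma}

\begin{proof}
The inequality of \cite{BG} states that a polynomial $Y$ of degree at most $k$ satisfies $\sup_{\mathcal B}|Y|\le(4N|\mathcal B|/|E|)^k\sup_E|Y|$ for every convex body $\mathcal B\subset\R^N$ and measurable $E\subset\mathcal B$. Complex coefficients are covered by taking the real part of $e^{i\vartheta}Y$. Bernstein's growth lemma, applied in each variable, bounds $|Y|$ on the polydisc $|z|_\infty\le L$ by $3^{Nk}$ times its supremum on $[-L,L]^N$. So $\sup_{|z|_\infty\le L}|Y|\le b^k\sup_E|Y|$ for some $b=b(N,L,\lambda)\ge2$.

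Take $R=Lb^{K+1}$ and $S=\sup_{|z|_\infty\le R}|U|$. The claim is trivial for $\delta>1$. Otherwise choose $k\ge0$ with $b^k\le1/\delta<b^{k+1}$. By Cauchy's estimate on complex lines through $0$, the Taylor polynomial of degree $k$ approximates $U$ on $|z|_\infty\le L$ within $2(L/R)^{k+1}S$. Therefore
\[
\sup_{|z|_\infty\le L}|U|\le b^k\sup_E|U|+4b^k(L/R)^{k+1}S\le\delta^{-1}\sup_E|U|+4\delta^KS.\qedhere
\]
\end{proof}

The next estimate needs no lower bound on the policy.

\begin{lemma}\label{l:spread}
For each $K\ge1$ there is $C_K$ such that, whenever $J(f)\ge J_-$, $\Lambda\ge0$, $h\in\Lambda\cH$ and $\delta>0$,
\[
\osc h\le\delta^{-1}\int|h^c|\,d\mu+C_K\,\delta^K\Lambda .
\]
\end{lemma}

\begin{proof}
Put $U(s,a,a')=h(s,a)-h(s,a')$ and $\iota=\int|h^c|d\mu$. On $\cS\times\cA^2$ consider the probability measures $\xi_0=\rho_0\otimes\bar\pi\otimes\bar\pi$ and $\xi=\pi(s,a)\pi(s,a')\,\xi_0$. Since $\rho_0\le\rho_\pi$, we have $\int|U|d\xi\le2\iota$. So $E=\{|U|\le4\iota\}$ has $\xi(E)\ge1/2$. By the data processing inequality and \eqref{e:apriori},
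\[
\xi(E)\log\frac1{\xi_0(E)}\le\KL(\xi\,|\,\xi_0)+\log2\le C .
\]
Thus $\xi_0(E)$ is bounded below. As $\xi_0$ is absolutely continuous, the Lebesgue measure of $E$ is bounded below by some $\lambda>0$ independent of $f$ and $h$. Apply Lemma~\ref{l:remez} to $U$, with $4\delta$ in place of $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:examples}]
Condition a) is immediate. For b), let $\|\zeta\|\le1$ and suppose that $|\ip\zeta{\phi(w)}|\le\eta$ on $\Theta_0$. It suffices to treat $0<\eta\le1$. The function
\[
U(z)=\int\sigma\big(z\cdot(x,1)\big)\,\zeta(dx)
\]
is entire, is bounded on each ball uniformly in $\zeta$, and satisfies $|U|\le\eta$ on $W(\Theta_0)$. Lemma~\ref{l:remez} with $K=1$ and $\delta=\sqrt\eta$ gives $|U|\le C\sqrt\eta$ on the unit polydisc. By Cauchy's estimate,
\[
\big|\sigma^{(|\mathbf k|+j)}(0)\,\ip\zeta{x^{\mathbf k}}\big|\le C\,\mathbf k!\sqrt\eta\qquad(\mathbf k\in\mathbb N_0^n,\ j=0,1),
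\]
and so $|\ip\zeta{x^{\mathbf k}}|\le C\,\mathbf k!\sqrt\eta$.

Let $h$ be $r$ or $p(\cdot,s')$. Its Taylor coefficients are bounded. Cauchy's estimate at radius $d^{1/\varrho}$ shows that its Taylor polynomial of degree $d$ has error at most $Cd^{-d/(2\varrho)}$ on $X$. Since $(d+1)^nd!\le Cd^d$,
\[
|\ip\zeta h|\le C\big(d^d\sqrt\eta+d^{-d/(2\varrho)}\big)\qquad(d\ge1).
\]
Take the largest $d$ with $d^d\le\eta^{-1/4}$. Then $\eta^{-1/4}<(d+1)^{d+1}\le4d^{2d}$, and the right-hand side is at most $C\eta^{1/(16\varrho)}$.
\end{proof}

\section{Proofs of optimality}\label{app:opt}

Throughout, Assumption~\ref{a:main} holds. Along a solution we write
\[
v=\|G_t\|,\qquad\eta=\max_{\Theta_0}|g_t|,\qquad y=\osc\dot f_t,\qquad M=\int\alpha^2d\nu_t .
\]
By \eqref{e:apriori}, $v$ and $\eta$ are bounded.

\subsection{Choice of the initialization}
Fix $\bar\nu$, $\varepsilon$ and $T$ as in Theorem~\ref{t:rate}. If $\Theta$ is compact, let $\cK=\Sigma$ and allow $T=\infty$. Otherwise let $\cK=\Sigma\cap\{|w|\le R\}$. By the velocity bounds of Lemma~\ref{l:flow}, we can take $R$ so large that $\cK$ contains the support of $\bar\nu$ and that, whatever $\nu_0$ is, no trajectory from $\Sigma\setminus\cK$ meets $\R\times\Theta_0$ by time $T$. In both cases $\cK$ is compact. Put $B=\Delta/\varepsilon$.

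\begin{lemma}\label{l:fan}
There is $\kappa\in\cP(\cK)$ such that the flow started at $\nu_0=(1-\varepsilon)\bar\nu+\varepsilon\kappa$ satisfies
\begin{equation}\label{e:action}
\int_0^T|\dot\Phi_t(\omega)|^2dt\le B\qquad\text{for every }\omega\in\cK .
\end{equation}
\end{lemma}

\begin{proof}
First let $T<\infty$, and denote the integral in \eqref{e:action} by $\mathcal I_\kappa(\omega)$. By Lemma~\ref{l:flow}, the map $\kappa\mapsto\mathcal I_\kappa$ is continuous from $\cP(\cK)$ to $C(\cK)$.

Ky Fan's inequality \cite{Fan} concerns a function $F$ of two points of a nonempty compact convex subset of a Hausdorff topological vector space. If $F$ is lower semicontinuous in the first point, concave in the second and zero on the diagonal, then $F(\kappa,\cdot)\le0$ for some $\kappa$. Apply it on $\cP(\cK)$ to $F(\kappa,\kappa')=\int\mathcal I_\kappa\,d(\kappa'-\kappa)$, and take Dirac masses for $\kappa'$. With \eqref{e:energy} we get
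\[
\varepsilon\max_{\cK}\mathcal I_\kappa\le\varepsilon\int\mathcal I_\kappa\,d\kappa\le\int\mathcal I_\kappa\,d\nu_0\le\Delta .
\]
For $T=\infty$, take a weak limit point of the measures obtained for horizons tending to infinity. By Lemma~\ref{l:flow} it satisfies the bound on every finite horizon.
\end{proof}

From now on we consider the solution given by Lemma~\ref{l:fan}.

\begin{lemma}\label{l:probe}
For every interval $I\subset[0,T]$ of finite positive length,
\[
\sup_I\eta\le\sqrt{2B/|I|}+2\int_I\|\partial_tg_t\|_\infty\,dt .
\]
\end{lemma}

\begin{proof}
Let $t_0$ be the midpoint of $I$ and let $\mathsf v$ be the integral on the right. Since $\sup_I\eta\le\eta(t_0)+\mathsf v$, it suffices to prove $\eta(t_0)-\mathsf v\le\sqrt{2B/|I|}$. We may assume that the left side is positive. Choose $w^*\in\Theta_0$ with $|g_{t_0}(w^*)|=\eta(t_0)$.

The path $\alpha\mapsto\Phi_{t_0}^{-1}(\alpha,w^*)$ is continuous, and its first coordinate differs from $\alpha$ by at most $Ct_0$. It therefore meets $\Sigma$. So some trajectory $(\alpha_t,w_t)$ starting in $\Sigma$ has $w_{t_0}=w^*$, and its starting point lies in $\cK$. Along it, $h(t)=g_t(w_t)$ satisfies
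\[
\dot\alpha=h,\qquad\dot h=\alpha\,|\nabla g_t(w_t)|^2+(\partial_tg_t)(w_t).
\]
Changing the signs of $\alpha$ and $g$ together if necessary, assume $h(t_0)=\eta(t_0)$.

Suppose $\alpha_{t_0}\ge0$. Going forward from $t_0$ within $I$, as long as $h>0$ we have $\alpha\ge0$ and hence $h\ge\eta(t_0)-\mathsf v>0$. By continuity this bound holds on the whole right half of $I$. Suppose instead $\alpha_{t_0}<0$. Going backward from $t_0$, as long as $h>0$ we have $\alpha<0$ and hence $h(t)=h(t_0)-\int_t^{t_0}\dot h\ge\eta(t_0)-\mathsf v$. The bound then holds on the left half of $I$. In both cases \eqref{e:action} gives $(\eta(t_0)-\mathsf v)^2|I|/2\le B$.
\end{proof}

\subsection{Approximate concavity}

\begin{lemma}\label{l:concave}
Let $\alpha_{\max}$ be the supremum of $|\alpha|$ on the support of $\nu_t$. Then $y\le C\sqrt{(1+M)D}$, and for every $K\ge1$,
\[
\dot D\le-2vy^2+C(1+\alpha_{\max})D+C_K'\,v^{K+1}(1+M)D .
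\]
\end{lemma}

\begin{proof}
Let $u=\dot f_t=\int\big(\dot\alpha\,\phi(w)+\alpha\,d\phi(w)\dot w\big)\,d\nu_t$. By the Cauchy--Schwarz inequality, $u\in\Lambda\cH$ with $\Lambda=\sqrt{(1+M)D}$. This bounds $y$. Differentiating $D=\int|\nabla_\omega(\alpha g_t)|^2d\nu_t$ gives
\[
\tfrac12\dot D=\int\nabla_\omega^2(\alpha g_t)(\dot\omega,\dot\omega)\,d\nu_t+\ip{\dot G}u .
\]
The integral is at most $C(1+\alpha_{\max})D$. By Lemma~\ref{l:spread}, for every $\delta>0$,
\[
\frac1{1-\gamma}\int(u^c)^2d\mu\ge\Big(\int|u^c|\,d\mu\Big)^2\ge\tfrac12\delta^2y^2-C_K^2\,\delta^{2K+2}\Lambda^2 .
\]
Insert this in \eqref{e:hess} with $\delta^2=2(C_1+1)v/(\tau(1-\gamma))$. We obtain $\ip{\dot G}u\le-vy^2+\frac12C_K'v^{K+1}\Lambda^2$. For $v=0$ this follows directly from \eqref{e:hess}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}
The bound \eqref{e:action} and Lemma~\ref{l:probe} remain true when the horizon is shortened. It is therefore enough to prove the two estimates at the endpoint of a finite horizon $T\ge1$. Constants may now depend on $\varepsilon$, but not on $T$ or $\bar\nu$. By \eqref{e:action} and Lemma~\ref{l:concave}, on $[0,T]$ we have
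\begin{equation}\label{e:crude}
\alpha_{\max}\le r_0+\sqrt{BT}\le C\sqrt T,\qquad y\le C\sqrt{TD}.
\end{equation}
Put $q=2/\theta$ and $v_*=\min_{[0,T]}v$. We first show that
\begin{equation}\label{e:small}
v_*\le CT^{-\theta/32}.
\end{equation}
We may assume $v_*>0$. Write $Y=v_*^{-6q-2}\sqrt T$. Since $v$ is bounded, $v_*^{-j}\sqrt T\le CY$ for $0\le j\le6q+2$.

\emph{Step 1: growth of the output weights.} By \eqref{e:flow}, $\dot M=2\ip Gf$. The function $\tau f-Q+A$ depends on $s$ only, and $Q=r+\gamma\int V(s')p(\cdot,s')\rho_0(ds')$. Assumption~\ref{a:main}~b) and \eqref{e:apriori} therefore give
\[
\frac\tau2\dot M=\ip GQ-\int A^2d\mu\le C\eta^\theta-(1-\gamma)v^2 .
\]
Call a time \emph{active} if $\eta\ge c_0v^q$. Here $c_0>0$ is so small that the right-hand side is at most $-(1-\gamma)v^2/2$ at all other times. If $\mathsf a(t)$ is the measure of the active times in $[0,t]$, then
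\begin{equation}\label{e:virial}
1+M(t)+\int_0^tv^2\le C\big(1+\mathsf a(t)\big).
\end{equation}

\emph{Step 2: at active times the policy moves.} By \eqref{e:hess} there is $C_2$ such that $|\dot v|\le C_2y$ almost everywhere and $\|\partial_tg_t\|_\infty\le C_2y$. Choose $0<c_1\le2^{-q-2}c_0$ so small that $c_1v^q\le v/2$ at all times. Fix $t\le T$. Starting from $0$, cut $[0,t]$ into consecutive intervals $I_j$ with
\[
C_2\int_{I_j}y=c_1v_j^q,
\]
where $v_j$ is the value of $v$ at the left endpoint of $I_j$. On the last interval the integral may be smaller. There are finitely many intervals because $v_*>0$. On $I_j$ we have $v_j/2\le v\le2v_j$.

If $I_j$ contains an active time, then $\sup_{I_j}\eta\ge4c_1v_j^q$, and Lemma~\ref{l:probe} gives $|I_j|\le Cv_j^{-2q}$. Unless $I_j$ is the last interval, this implies $|I_j|\le C\int_{I_j}yv^{-3q}$. Let $\mathcal W$ be the union of the intervals, other than the last, that contain an active time. Where $D<1$ we use Young's inequality. Where $D\ge1$ we use $y\le C\sqrt T\,D$ and \eqref{e:energy}. This gives
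\[
|\mathcal W|\le C\int_{\mathcal W}yv^{-3q}\le\tfrac12|\mathcal W|+C\int_0^t\one_{D<1}\,y^2v^{-6q}+CY .
\]
The last interval contributes at most $Cv_*^{-2q}$ to $\mathsf a(t)$. Hence
\begin{equation}\label{e:active}
\mathsf a(t)\le C\int_0^t\one_{D<1}\,y^2v^{-6q}+CY .
\end{equation}

\emph{Step 3: the motion of the policy is limited.} The function $Z=v^{-6q-1}\min(D,1)$ is Lipschitz on $[0,T]$. By \eqref{e:crude}, $|\dot v|\min(D,1)\le C\sqrt T\,D$. Lemma~\ref{l:concave} with $K=6q$ then gives, almost everywhere,
\[
\dot Z\le-2\,\one_{D<1}\,y^2v^{-6q}+CYD+C(1+M)D .
\]
The choice of $K$ cancels every negative power of $v$ in the last term. Since $Z\ge0$ and $Z(0)\le CY$, integration yields
\begin{equation}\label{e:motion}
\int_0^t\one_{D<1}\,y^2v^{-6q}\le CY+C\int_0^t(1+M)D .
\end{equation}

\emph{Step 4: closing the estimates.} Combining \eqref{e:virial}, \eqref{e:active} and \eqref{e:motion}, we find
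\[
1+M(t)+\int_0^tv^2\le CY+C\int_0^t(1+M)D\qquad(0\le t\le T).
\]
By Gr\"onwall's inequality and \eqref{e:energy}, the left side is at most $Ce^{C\Delta}Y$. In particular $Tv_*^2\le Cv_*^{-6q-2}\sqrt T$, that is, $v_*\le CT^{-1/(12q+8)}$. As $12q+8\le32/\theta$, this proves \eqref{e:small}.

\emph{Step 5: optimality.} Consider a time at which $v=v_*$. By \eqref{e:apriori} and \eqref{e:crude}, the function $h=Q-\tau f$ lies in $C\sqrt T\,\cH$, and $h^c=A$. Apply Lemma~\ref{l:spread} with $\delta=T^{-(\theta/32-\theta/33)}$ and a large $K$ depending only on $\theta$. It gives $\osc A\le CT^{-\theta/33}$. By \eqref{e:bellman} and the monotonicity of the value,
\begin{equation}\label{e:final}
\cE^*-\cE(\nu_T)\le CT^{-2\theta/33}\le CT^{-\theta/17}.
\end{equation}

For the uniform bound, let $\pi=\pi_T$, $\ell=\log(\pi/\pi^*)$ and $k(s)=\E_\pi\ell$. Pinsker's inequality gives $\E_\pi\ell_-\le\int(\pi^*-\pi)_+d\bar\pi\le\sqrt{k/2}$, and so $\E_\pi|\ell|\le k+\sqrt{2k}$. By \eqref{e:gap} and \eqref{e:final}, $\int|\ell^c|d\mu\le CT^{-\theta/33}$. Up to a function of $s$, $\ell$ equals $f_T-Q^*/\tau\in C\sqrt T\,\cH$. Lemma~\ref{l:spread} with $\delta=T^{-(\theta/33-\theta/34)}$ and large $K$ gives $\osc\ell\le CT^{-\theta/34}$. Both policies are normalized, so $\min_a\ell\le0\le\max_a\ell$ at every state. Hence $\sup_X|\ell|\le\osc\ell$. \qed

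\subsection{Proof of Theorem~\ref{t:generic}}
For $j\ge1$ let
\[
\mathcal U_j=\big\{\nu_0\in\cP(\Sigma):\ \cE(\nu_t)>\cE^*-1/j\ \text{ for some }t\big\}.
\]
By Lemma~\ref{l:flow} these sets are weakly open. By monotonicity their intersection is the set of good measures.

Let $\bar\nu\in\cP(\Sigma)$ have compact support and let $\varepsilon\in(0,1]$. Choose $T$ with $C_\varepsilon T^{-\theta/17}<1/j$. Theorem~\ref{t:rate} gives $\kappa$ with $(1-\varepsilon)\bar\nu+\varepsilon\kappa\in\mathcal U_j$, and this measure is within $2\varepsilon$ of $\bar\nu$ in total variation. Compactly supported measures are dense, so $\mathcal U_j$ is dense. The space $\cP(\Sigma)$ is Polish, and Baire's theorem gives a).

For b), take $\bar\nu\ll\nu_{\rm ref}$ in this construction. Since $\nu_{\rm ref}$ has support $\Sigma$, the measure $\kappa$ is a weak limit of probability measures $\kappa'\ll\nu_{\rm ref}$. As $\mathcal U_j$ is open, it contains $(1-\varepsilon)\bar\nu+\varepsilon\kappa'$ for one of them. Thus the densities $h$ with $h\,\nu_{\rm ref}\in\mathcal U_j$ form an open dense subset of the complete metric space of probability densities in $L^1(\nu_{\rm ref})$. Baire's theorem applies again.

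For c), almost surely $\nu_0^{(N)}\to\nu_0$ weakly. For each fixed $t$, monotonicity and Lemma~\ref{l:flow} give
\[
\liminf_{N\to\infty}\cE(\nu^{(N)}_{t_N})\ge\lim_{N\to\infty}\cE(\nu^{(N)}_t)=\cE(\nu_t).
\]
Letting $t\to\infty$ completes the proof. \qed

\end{document}
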